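\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sno}{\mathbb{S}^{n+1}}
\newcommand{\Snop}{\mathbb{S}_{+}^{n+1}}
\newcommand{\Skp}{\mathbb{S}_{+}^{k}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ds}{\mathcal{D}^*}
\newcommand{\DD}{\mathcal{DD}}
\newcommand{\DDs}{\mathcal{DD}^*}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\SEP}{SEP}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{A Short Proof of the Matrix-Order Comparison\\ for Affine Facial Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

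\begin{document}

\maketitle

\begin{abstract}
Facial reduction (FR) shrinks the matrix variable of a semidefinite relaxation, by an amount that depends on the method used. For the Shor relaxation of a binary program, Hu and Yang ranked four methods by the matrix order they produce: affine FR, partial FR with diagonally dominant matrices, partial FR with diagonal matrices, and Sieve-SDP. We give a short proof of their theorem under the original hypotheses. The first three methods are compared through one fact: every point of the linear programming relaxation appears as both the zeroth column and the diagonal of a feasible matrix. The proof uses no linear programming duality, and it determines neither the exposing vectors chosen by the algorithms nor the minimal face. It also extends to mixed-binary problems.
\end{abstract}

\section{Introduction}

Binary optimization problems are often bounded by semidefinite programming (SDP) relaxations. Such a relaxation is expensive when its matrix variable is large, and it can be numerically delicate when it has no positive definite feasible point. The facial reduction (FR) of Borwein and Wolkowicz \cite{BW} addresses both difficulties by passing to a face of the positive semidefinite cone. Inexpensive facial reduction algorithms (FRAs) include the partial FR of Permenter and Parrilo \cite{PP} and the Sieve-SDP of Zhu, Pataki and Tran-Dinh \cite{ZPT}.

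Hu and Yang \cite{HY} proposed \emph{affine FR}, which obtains a face from the affine hull of the linear programming (LP) relaxation. Their main theorem ranks affine FR, two variants of partial FR, and Sieve-SDP on the Shor relaxation. The inequalities involving partial FR take seven lemmas and two corollaries. These parametrize the available exposing vectors by LP duality, find those of maximum rank, and recompute each reduced problem to show that no second step occurs.

Later work offers another route. Hu \cite[Theorem~3.1]{Hu} shows that the Shor relaxation of a nonempty linearly constrained binary set reaches its minimal face in at most one step. The exposing matrix in that proof is diagonally dominant, so the same inequalities can be deduced from it. The matrix comes from the Goldman--Tucker theorem, and minimality is verified by lifting a relative interior point to a positive definite solution of the reduced problem. For relaxations defined by affine equations, Hu and Xu \cite{HX} describe the faces found by partial FR, and Hu, Smith and Xu \cite{HSX} compare partial FR with a method based on moment polyhedra.

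In this paper, we compare the algorithms without computing what partial FR returns. There are two observations. First, FR steps preserve the columns of every feasible matrix, and the zeroth columns alone span the subspace used by affine FR. Second, all indices deleted during an entire run of diagonal partial FR can be collected into one matrix, which the diagonally dominant variant may use in its first step. These observations replace the seven lemmas and two corollaries. In contrast with the route through \cite{Hu}, they need no strict complementarity, no relative interior point, no minimal face, and no treatment of variables fixed at one.

Several ingredients are borrowed. The lift \eqref{lift} is standard; see \cite[Section~3]{Hu} and the references there. Reading off the zeroth row to compare faces occurs in \cite[Theorem~3.1]{HSX}, and feasible points are used to simplify FR steps in \cite{HXprimal}. That diagonal partial FR detects only variables fixed at zero is known from \cite{HY} and \cite[Section~3.2]{HX}. The short argument for Sieve-SDP is that of \cite{HY}. Everything we need from these works is proved below.

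\paragraph{Notation.} The symmetric and the positive semidefinite matrices of order $k$ form the sets $\mathbb{S}^k$ and $\Skp$, with the trace inner product $\langle\cdot,\cdot\rangle$. The dual of a cone $\K$ is $\K^*$. Coordinates of $\R^{n+1}$ are numbered $0,\ldots,n$, with unit vectors $e_0,\ldots,e_n$. For $x\in\R^n$ we put $\tilde x:=\left[\begin{smallmatrix}1\\x\end{smallmatrix}\right]$. The vector $\diag(Y)$ is the diagonal of $Y$, and $\Diag(u)$ is the diagonal matrix with diagonal $u$.

\section{Preliminaries}

\subsection{Shor relaxation}

Consider $F=P\cap\{0,1\}^n$, where $P=\{x\in\R^n\mid a_\ell^Tx\le b_\ell,\ \ell=1,\ldots,m\}$. Our only hypothesis is the standing one of \cite{HY}. It allows $F$ to be empty.

\begin{assumption}\label{ass}
The polyhedron $P$ is a nonempty subset of $[0,1]^n$.
\end{assumption}

The Shor relaxation \cite{Shor} of $F$ is $L\cap\Snop$, where $L\subseteq\Sno$ is the polyhedron given by
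\begin{equation}\label{shor}
Y_{00}=1,\qquad \langle B_i,Y\rangle=0\quad(1\le i\le n),\qquad \langle A_\ell,Y\rangle\le0\quad(1\le \ell\le m),
\end{equation}
with data matrices
\[
B_i:=e_ie_i^T-\tfrac12(e_0e_i^T+e_ie_0^T),\qquad
A_\ell:=\begin{bmatrix}-b_\ell&\frac12a_\ell^T\\ \frac12a_\ell&\mathbf{O}\end{bmatrix}.
\]
In other words,
\begin{equation}\label{coldiag}
L=\{Y\in\Sno\mid Ye_0=\diag(Y)=\tilde x\text{ for some }x\in P\}.
\end{equation}

\subsection{Facial reduction}\label{sec_fr}

Let $M\subseteq\mathbb{S}^k$ be a polyhedron that meets $\Skp$, and let $\K\supseteq\Skp$ be a closed convex cone. As in \cite{HY}, the set $\SEP(M\cap\K)$ consists of all $W\in\mathbb{S}^k$ such that $\langle W,X\rangle\le\langle W,Y\rangle$ whenever $X\in M$ and $Y\in\K$. The infimum of $\langle W,\cdot\rangle$ over $\K$ is $0$ if $W\in\K^*$ and $-\infty$ otherwise, so this definition reads
\begin{equation}\label{sep}
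\SEP(M\cap\K)=\{W\in\K^*\mid\langle W,X\rangle\le0\text{ for all }X\in M\}.
\end{equation}
An \emph{FR step} selects an \emph{exposing vector} $W$ from this set, and a \emph{facial range vector} $V\in\R^{k\times r}$ whose columns are a basis of $\ker W$. It then replaces $M\cap\Skp$ by $\{R\in\mathbb{S}^r_+\mid VRV^T\in M\}$. The matrix order drops by the rank of $W$.

An FR step loses no feasible point. Indeed, $W\in\K^*\subseteq\Skp$, so each $Y\in M\cap\Skp$ satisfies $\langle W,Y\rangle=0$. Hence $WY=\mathbf{O}$, and $Y=VRV^T$ with $R$ feasible for the new problem. For a sequence of steps, call the product $V$ of the successive facial range vectors its \emph{output}; the empty sequence has the identity as output. The final matrix order is the number of columns of $V$, and by induction
\begin{equation}\label{keep}
\text{every feasible matrix of the initial problem has the form }VRV^T.
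\end{equation}

\section{A Theoretical Comparison}\label{sec_compare}

We now state the theorem. Each method is recalled in the subsection that treats it.

\begin{thm}[Hu and Yang {\cite[Theorem~1]{HY}}]\label{main}
Suppose that Assumption~\ref{ass} holds. On the Shor relaxation of $F$, let affine FR, partial FR with $\K=\DDs$, partial FR with $\K=\Ds$, and Sieve-SDP return matrix variables of orders $r_A$, $r_P^+$, $r_P$, and $r_S$, respectively. Then
\[
r_A\le r_P^+\le r_P\le r_S=n+1.
\]
\end{thm}

The proof consists of Lemmas~\ref{lem_affine}, \ref{lem_partial} and~\ref{lem_sieve}.

\subsection{Affine FR}

Affine FR substitutes $Y=V_ARV_A^T$, where the columns of $V_A$ are a basis for the solutions of the homogenized equations of $\aff P$. This solution space is the span of $\{\tilde x\mid x\in P\}$, and its dimension is $r_A=\dim P+1$.

\begin{lem}\label{lem_affine}
Let $V\in\R^{(n+1)\times r}$ be the output of any sequence of FR steps applied to $L\cap\Snop$. Then $\tilde x\in\range V$ for every $x\in P$. In particular, $r_A\le r$.
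\end{lem}

\begin{proof}
For $x\in P$, set
\begin{equation}\label{lift}
Y(x):=\tilde x\tilde x^T+\Diag(0,\,x_1-x_1^2,\,\ldots,\,x_n-x_n^2).
\end{equation}
This matrix is positive semidefinite because $x\in[0,1]^n$. Its zeroth column and its diagonal both equal $\tilde x$, so it lies in $L$. By \eqref{keep}, all of its columns lie in $\range V$, and $\tilde x$ is one of them.
\end{proof}

\subsection{Partial FR}\label{sec_partial}

Let $\D$ be the cone of nonnegative diagonal matrices, and let $\DD$ be the cone of symmetric matrices with $W_{ii}\ge\sum_{j\ne i}|W_{ij}|$ for all $i$. In each order $k$, these are closed convex cones with $\D\subseteq\DD\subseteq\Skp$. Partial FR with $\K=\Ds$ or $\K=\DDs$ performs FR steps, each time taking a matrix of maximum rank in the set \eqref{sep} of the current problem. It stops when that set is $\{\mathbf{O}\}$.

Later steps can depend on the bases chosen in earlier ones, and Theorem~\ref{main} is formulated with the natural bases fixed in \cite[Remark~2]{HY}. For $\K=\Ds$, this means that a step deletes the rows and columns in which the diagonal matrix $W$ is nonzero. For $\K=\DDs$, our proof allows any bases.

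The inclusion $\D\subseteq\DD$ compares the first steps of the two variants, but afterwards they work on different problems. We therefore compare the whole run of one with the first step of the other.

\begin{lem}\label{lem_partial}
The two variants of partial FR satisfy $r_P^+\le r_P$.
\end{lem}

\begin{proof}
Let $J\subseteq\{0,\ldots,n\}$ be the set of all indices deleted during the run with $\K=\Ds$, so that $r_P=n+1-|J|$. The output $V$ of this run is the identity matrix without the columns in $J$, so its rows in $J$ are zero. By Lemma~\ref{lem_affine}, $\tilde x_j=0$ for all $j\in J$ and $x\in P$. By \eqref{coldiag}, it follows that $Y_{jj}=0$ for all $j\in J$ and all $Y\in L$, positive semidefinite or not. Thus
\[
W:=\sum_{j\in J}e_je_j^T\in\DD
\]
is orthogonal to $L$, and \eqref{sep} gives $W\in\SEP(L\cap\DDs)$. The maximum rank in this set is therefore at least $|J|$. Hence $r_P^+\le n+1-|J|=r_P$.
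\end{proof}

\subsection{Sieve-SDP}

Sieve-SDP reduces the order only when it finds a constraint $\langle C,Y\rangle\le0$ or $\langle C,Y\rangle=0$ in which $C$ has a positive definite principal block and vanishes elsewhere. An equation may first be multiplied by $-1$. In particular, $C$ must be nonzero and positive semidefinite.

\begin{lem}\label{lem_sieve}
No constraint in \eqref{shor} passes this test, so $r_S=n+1$.
\end{lem}

\begin{proof}
We follow \cite{HY}. The equation $Y_{00}=1$ has a nonzero right-hand side. In a positive semidefinite matrix, a row with a zero diagonal entry vanishes. Applied to row $0$, this excludes $\pm B_i$. Applied to rows $1,\ldots,n$, it shows that $A_\ell\succeq0$ forces $a_\ell=0$. Then $b_\ell\ge0$ because $P\ne\emptyset$, and so the positive semidefinite matrix $A_\ell=-b_\ell e_0e_0^T$ is zero.
\end{proof}

Lemma~\ref{lem_affine}, applied to partial FR with $\K=\DDs$, gives $r_A\le r_P^+$. Lemmas~\ref{lem_partial} and~\ref{lem_sieve} give $r_P^+\le r_P\le n+1=r_S$. This completes the proof of Theorem~\ref{main}.

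\section{Exact Orders and Mixed-Binary Problems}

This section is not needed for Theorem~\ref{main}. We first recover the formulas for $r_P$ and $r_P^+$ that \cite{HY} obtains along the way, by using the remaining columns of \eqref{lift}. The lower bound below is the order of the minimal face found in \cite{Hu}, and matrices of the form \eqref{wstar} appear in both papers. Let $I_+$ and $I_-$ index the variables that are identically $0$ and identically $1$ on $P$, respectively.

\begin{cor}\label{cor_exact}
Every sequence of FR steps applied to $L\cap\Snop$ ends with order at least $n+1-|I_+|-|I_-|$. Moreover,
\[
r_P^+=n+1-|I_+|-|I_-|\qquad\text{and}\qquad r_P=n+1-|I_+|,
\]
and each variant takes at most one step. The formula for $r_P^+$ and Theorem~\ref{main} remain true for arbitrary facial range vectors.
\end{cor}

\begin{proof}
Let $V$ be the output of the sequence. If $i\in\{1,\ldots,n\}\setminus(I_+\cup I_-)$, then by convexity some $x\in P$ has $0<x_i<1$. Both $\tilde x$ and $Y(x)e_i=x_i\tilde x+(x_i-x_i^2)e_i$ lie in $\range V$, and hence so does $e_i$. These unit vectors and any one $\tilde x$ are linearly independent, which proves the lower bound.

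The matrix
\begin{equation}\label{wstar}
W^*:=\sum_{i\in I_+}e_ie_i^T+\sum_{i\in I_-}(e_0-e_i)(e_0-e_i)^T
\end{equation}
lies in $\DD$ and has rank $|I_+|+|I_-|$. For $Y\in L$ with zeroth column $\tilde x$, \eqref{coldiag} gives $\langle W^*,Y\rangle=\sum_{i\in I_+}x_i+\sum_{i\in I_-}(1-x_i)=0$. So partial FR with $\K=\DDs$ attains the lower bound in at most one step. In particular, $r_P^+\le r_P$ for any bases, and the other parts of Theorem~\ref{main} did not depend on the bases.

Finally, with the natural bases, the proof of Lemma~\ref{lem_partial} shows that $J\subseteq I_+$, since $\tilde x_0=1$. The first sum in \eqref{wstar} lies in $\SEP(L\cap\Ds)$, so all of $I_+$ is deleted in the first step.
\end{proof}

\begin{ex}
For $P=\{x\in[0,1]^4\mid x_1=0,\ x_2=1,\ x_3+x_4=1\}$ we obtain $(r_A,r_P^+,r_P,r_S)=(2,3,4,5)$. Thus the three inequalities can be strict simultaneously.
\end{ex}

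The comparison in \cite{HY} is proved for binary problems, while the experiments there also treat mixed-binary ones. The proof in Section~\ref{sec_compare} covers these too.

\begin{cor}
Let $\mathcal{B}\subseteq\{1,\ldots,n\}$ index the binary variables, and retain $\langle B_i,Y\rangle=0$ in \eqref{shor} only for $i\in\mathcal{B}$. If $P\ne\emptyset$ and $0\le x_i\le1$ for all $x\in P$ and $i\in\mathcal{B}$, then $r_A\le r_P^+\le r_P\le r_S=n+1$, with the conventions of Section~\ref{sec_partial}.
\end{cor}

\begin{proof}
For $i\in\{1,\ldots,n\}\setminus\mathcal{B}$, replace $x_i-x_i^2$ by $1$ in \eqref{lift}. The resulting matrix is feasible and has zeroth column $\tilde x$, so Lemma~\ref{lem_affine} holds. For these $i$ we have $Y(x)_{ii}\ge1$, so by \eqref{keep} row $i$ of an output is never zero. Hence $J\subseteq\{0\}\cup\mathcal{B}$ in the proof of Lemma~\ref{lem_partial}. On these indices $Y_{jj}=Y_{0j}$ still holds throughout $L$, which is all that proof requires. Lemma~\ref{lem_sieve} is unchanged.
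\end{proof}

\section{Conclusion}

The theorem of Hu and Yang follows from the two places where a point of $P$ appears in its lift, together with an inspection of the data matrices for Sieve-SDP. The zeroth column shows that no sequence of FR steps reaches a smaller order than affine FR. The diagonal shows that one exposing vector of the original problem accounts for every deletion made by diagonal partial FR. The argument relies on every point of $P$ having a feasible lift, so it makes no claim about stronger relaxations that cut off part of $P$.

\begin{thebibliography}{9}

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{Journal of Mathematical Analysis and Applications}, 83:495--530, 1981.

\bibitem{PP} F.~Permenter and P.~Parrilo. Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. \emph{Mathematical Programming}, 171:1--54, 2018.

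\bibitem{ZPT} Y.~Zhu, G.~Pataki, and Q.~Tran-Dinh. Sieve-SDP: a simple facial reduction algorithm to preprocess semidefinite programs. \emph{Mathematical Programming Computation}, 11:503--586, 2019.

\bibitem{HY} H.~Hu and B.~Yang. Affine facial reduction for semidefinite relaxations of binary and mixed-binary optimization problems. arXiv:2402.11796, first posted 2024. Statement numbers refer to the version with this title.

\bibitem{Hu} H.~Hu. On the singularity degree of Shor relaxations for 0--1 programs. arXiv:2607.12476, 2026.

\bibitem{HX} H.~Hu and M.~Xu. Face structure in partial facial reduction of semidefinite relaxations of binary programs. arXiv:2607.25689, 2026.

\bibitem{HSX} H.~Hu, B.~Smith, and M.~Xu. Face identification via polyhedral relaxations for binary programs: a comparison with factor-width partial facial reduction. arXiv:2608.15676, 2026.

\bibitem{HXprimal} H.~Hu and M.~Xu. A primal approach to facial reduction for SDP relaxations of combinatorial optimization problems. arXiv:2607.26514, 2026.

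\bibitem{Shor} N.~Z. Shor. Quadratic optimization problems. \emph{Soviet Journal of Computer and Systems Sciences}, 25:1--11, 1987.

\end{thebibliography}

\end{document}
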